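# Characteristic Kernels on Locally Compact Groups: The Exact Range of the Fourier Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is characteristic if its mean embedding distinguishes all probability distributions. On Abelian groups and on compact groups, a shift-invariant kernel has this property exactly when its Fourier transform is nondegenerate in a suitable sense. We extend this criterion to all locally compact groups, where it is always sufficient, and determine where it is necessary. Among metrizable groups, these are the Abelian groups, the compact groups, and the products of the quaternion group with a group of exponent two. On every other such group, a non-characteristic kernel can be made characteristic by an arbitrarily small unitary conjugation of its Fourier transform, so no condition on supports, ranks or eigenvalues can characterize the property. We also give exact conditions for a kernel to stay characteristic under such conjugations on groups of polynomial growth, and for an integrable kernel to be characteristic on groups whose irreducible representations are finite dimensional.

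## 1 Introduction

Kernel tests compare probability distributions through their mean elements in a reproducing kernel Hilbert space [9]. The comparison detects every difference only if the kernel is *characteristic*, meaning that the mean element determines the distribution. When the data lie in a group, one would like to read this property from the Fourier transform of the kernel.

This was achieved for $\mathbb R^n$ in [17]. Fukumizu, Sriperumbudur, Gretton and Schölkopf [8, Theorem 8] extended the result to locally compact Abelian (LCA) groups: a real continuous shift-invariant kernel is characteristic if and only if its spectral support contains every nontrivial character. They also gave a sufficient condition on compact groups, and raised the problem of more general classes. Later work treats operator-valued kernels on Abelian groups [5], the relation to universality [16], and compact Abelian groups and spheres [18]. Said, Da Costa, Steinert and Mostajeran [15] characterize universal kernels on homogeneous spaces of compact Lie groups, and prove universality of integrable kernels on symmetric spaces of non-compact type. These results do not cover general shift-invariant kernels on groups that are neither Abelian nor compact, such as rigid motions, crystallographic groups and the Heisenberg group.

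We determine how far the theorem of [8] extends. Our main result, Theorem 3, lists the groups on which the Fourier criterion is necessary and sufficient. It also shows that, on the remaining groups, no criterion invariant under unitary conjugation of the Fourier transform can replace it. Algebraically, the question is whether $L^1(G)$ detects the closed *left* ideals of the group C\*-algebra. The corresponding property for two-sided ideals has been studied extensively [1, 3, 4] and holds for a much larger class of groups.

Section 2 formulates the criterion. Section 3 proves the classification, by way of a theorem on generic conjugations that also yields characteristic kernels whose Fourier transform has rank one. Section 4 gives two necessary and sufficient conditions that remain valid outside the classified groups.

## 2 Preliminaries: Null ideals and changes of frame

Let $G$ be a locally compact group with left Haar measure, and let $M(G)$ be the convolution algebra of finite regular complex measures. As in [8], all probabilities are regular. Standard facts on representations and operator algebras can be found in [7, 19].

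For a unitary representation $\pi$, put $\pi(\mu)=\int\pi(x)\,d\mu(x)$. The left regular representation $\lambda$ on $L^2(G)$ is injective on $M(G)$, and its matrix coefficients vanish at infinity. If $G$ is non-compact, $\lambda$ therefore has no nonzero finite dimensional subrepresentation, since the determinant of one would have modulus one.

The algebra $C^*(G)$ is the completion of $L^1(G)$ in the norm $\sup_\pi\|\pi(f)\|$. Measures act on it as multipliers, and we write $1$ for the point mass at the identity. Complex conjugation of functions induces conjugations on $C^*(G)$ and on the operators on $L^2(G)$. Their fixed points are called *real*.

Throughout, $\phi$ is a continuous positive definite function on $G$, and $k_\phi(x,y)=\phi(y^{-1}x)$. Write $\phi(x)=\langle\pi_\phi(x)\xi,\xi\rangle$ with a cyclic vector $\xi$. For $a$ in $M(G)$ or $C^*(G)$, put $D_\phi(a)=\|\pi_\phi(a)\xi\|^2$. Then
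$$D_\phi(\mu)=\iint k_\phi(x,y)\,d\mu(x)\,d\bar\mu(y),\tag{1}$$
so $D_\phi(P-Q)$ is the squared distance between the mean elements of $P$ and $Q$. The *null ideal*
$$N_\phi=\{a\in C^*(G)\mid D_\phi(a)=0\}$$
is closed and is stable under left multiplication by $C^*(G)$ and $M(G)$. We call $\phi$ *nondegenerate* if $\lambda(N_\phi)=\{0\}$. For amenable $G$, this means $N_\phi=\{0\}$.

To relate this to Fourier transforms, let $\widehat G$ be the space of classes of irreducible unitary representations. Suppose that $\phi$ has a Bochner representation
$$\phi(x)=\int_{\widehat G}\mathrm{Tr}[\Phi(T)T(x)]\,d\Lambda(T),\qquad \Phi(T)\ge0.\tag{2}$$
Then $D_\phi(a)=\int\mathrm{Tr}[T(a)\Phi(T)T(a)^*]\,d\Lambda(T)$. On an LCA group, where $C^*(G)=C_0(\widehat G)$ and we take $\Phi=1$, nondegeneracy says that $\operatorname{supp}\Lambda=\widehat G$. On a compact group, it says that every Fourier coefficient is a strictly positive matrix. Up to the trivial representation, these are the two conditions used in [8].

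**Lemma 1.** *Let $\psi=1+\operatorname{Re}\phi$.*

*(i) If $\phi$ is real, then $D_\phi(a+\sqrt{-1}\,b)=D_\phi(a)+D_\phi(b)$ for real $a,b$.*

*(ii) $k_\phi$ is characteristic if and only if $N_\psi\cap L^1(G)=\{0\}$.*

*(iii) If $G$ is non-compact, replacing $\psi$ by $\operatorname{Re}\phi$ affects neither the condition in (ii) nor nondegeneracy.*

*Proof.* Part (i) follows from Eq. (1), the symmetry of $k_\phi$, and continuity.

For real $\mu$ we have $D_\psi(\mu)=\mu(G)^2+D_\phi(\mu)$. A real measure of total mass zero is a multiple of a difference of probabilities. Thus $k_\phi$ is characteristic exactly when $D_\psi$ is positive on nonzero real measures, or equivalently, by (i), on all nonzero measures. If $\mu\ne0$ and $D_\psi(\mu)=0$, then $g*\mu$ is a nonzero element of $N_\psi\cap L^1(G)$ for some $g\in C_c(G)$. This proves (ii).

Finally, $(\delta_x-1)N_{\operatorname{Re}\phi}\subset N_\psi\subset N_{\operatorname{Re}\phi}$. If $G$ is non-compact and $\lambda(a)\ne0$, then $(\lambda(x)-1)\lambda(a)\neq0$ for some $x$. This gives (iii). $\square$

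Let $\mathcal U$ be the group of real unitary elements of $1+C^*(G)$. It is a complete metric space in the norm. For $u\in\mathcal U$, define the *change of frame*
$$\phi^u(x)=\langle\pi_\phi(x)\pi_\phi(u)\xi,\ \pi_\phi(u)\xi\rangle.$$
In Eq. (2), it keeps $\Lambda$ and replaces $\Phi(T)$ by $T(u)\Phi(T)T(u)^*$, so all eigenvalues are unchanged. The map $\phi\mapsto\phi^u$ is additive, fixes constants, and commutes with complex conjugation. Also $D_{\phi^u}(a)=D_\phi(au)$. Hence
$$1+\operatorname{Re}\phi^u=(1+\operatorname{Re}\phi)^u,\qquad N_{\phi^u}=N_\phi u^*.\tag{3}$$

## 3 Characteristic kernels on locally compact groups

### 3.1 The Fourier criterion

Sufficiency follows at once from Lemma 1(ii) and the injectivity of $\lambda$ on $L^1(G)$.

**Proposition 2.** *On any locally compact group, $k_\phi$ is characteristic if $1+\operatorname{Re}\phi$ is nondegenerate.*

For the converse, only metrizable groups matter. Indeed, if $k_\phi$ is characteristic, then $x\mapsto\pi_\phi(x)\xi$ is a continuous injection into a Hilbert space. Compact neighborhoods are then metrizable, and so is $G$ by the Birkhoff–Kakutani theorem.

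Let $Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ be the quaternion group.

**Theorem 3.** *For a metrizable locally compact group $G$, the following are equivalent.*

*(a) $G$ is Abelian, or compact, or isomorphic to $Q_8\times E$ for an LCA group $E$ with $2E=\{0\}$.*

*(b) For every $\phi$, the kernel $k_\phi$ is characteristic if and only if $1+\operatorname{Re}\phi$ is nondegenerate.*

*(c) For every $\phi$ and $u\in\mathcal U$, the kernel $k_\phi$ is characteristic if and only if $k_{\phi^u}$ is.*

*If (a) fails, there is a real $\phi\in C_0(G)$ such that $k_\phi$ is not characteristic, while for some $u\in\mathcal U$ arbitrarily close to $1$ we have $D_{\phi^u}(\mu)>0$ for all nonzero $\mu\in M(G)$.*

*Proof of (a)⇒(b)⇒(c).* The second implication follows from Eq. (3). For the first, let $N=N_{1+\operatorname{Re}\phi}$ be nonzero. By Lemma 1(ii) and Proposition 2, it suffices to find a nonzero element of $N\cap L^1(G)$. By Lemma 1(i), $N$ contains a real $a\ne0$. Put $b=a^*a\in N$.

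If $G$ is Abelian, we use localization on the dual group, as in [8]. There is a nonzero $g\in L^1(G)$ whose transform $\hat g\in C_0(\widehat G)$ has compact support in $\{b\ne0\}$ [14, Section 2.6]. Then $\hat g=(\hat g/b)b\in N$.

If $G$ is compact, $C^*(G)$ is a direct sum of matrix algebras, each contained in $L^1(G)$. Multiply $b$ on the left by the unit of a summand in which it is nonzero.

If $G=Q_8\times E$, every conjugate of $x$ is $x$ or $x^{-1}$. Real self-adjoint functions in $L^1(G)$ are therefore class functions, so their limit $b$ is central. We have $C^*(G)=\bigoplus_{\sigma\in\widehat{Q_8}}M_{\dim\sigma}(C_0(\widehat E))$, and $L^1(G)$ consists of the matrices whose entries are transforms of functions in $L^1(E)$. Each component of $b$ is a scalar function times the identity matrix. Apply the Abelian argument to a nonzero component. $\square$

### 3.2 Generic changes of frame

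In this subsection, $G$ is non-compact and second countable, and $\phi$ is real and of the form
$$\phi(x)=\sum_j\langle\lambda(x)\zeta_j,\zeta_j\rangle,\qquad\sum_j\|\zeta_j\|^2<\infty.\tag{4}$$
On $\mathbb R^n$, this means that $\phi$ has a spectral density. By separating real and imaginary parts, we may assume that the $\zeta_j$ are real.

Let $\mathcal M$ be the von Neumann algebra generated by $\lambda(G)$, and let $e\in\mathcal M$ be the smallest projection fixing all the $\zeta_j$. This projection is real. An operator $A\in\mathcal M$ annihilates all the $\zeta_j$ if and only if $Ae=0$. Since $\pi_\phi$ is the subrepresentation of $\lambda\oplus\lambda\oplus\cdots$ generated by $(\zeta_j)_j$, we obtain
$$\begin{aligned}D_{\phi^u}(\mu)=0&\iff\lambda(\mu)\lambda(u)e=0,\\ \pi_\phi(\mu)=0&\iff\lambda(\mu)\lambda(x)e=0\quad(\forall x\in G).\end{aligned}\tag{5}$$

A measure annihilated by $\pi_\phi$ is invisible in every frame. The next theorem shows that a generic frame sees all other measures.

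**Theorem 4.** *Assume that $e\mathcal Me$ has no nonzero finite dimensional direct summand. Then, for all $u$ in a dense $G_\delta$ subset of $\mathcal U$,*
$$D_{\phi^u}(\mu)=0\iff\pi_\phi(\mu)=0\qquad(\forall\mu\in M(G)).$$

The proof uses test vectors that are almost orthogonal to all translates of a given function. We construct them with random signs, a classical device for Fourier series [10]. Let $\mathcal V$ be the set of real $v\in L^2(G)$ with $ev=0$ and $e\mathcal Mv\ne\{0\}$.

**Lemma 5.** *Under the assumption of Theorem 4, each $v\in\mathcal V$ has a constant $c(v)\in(0,\|v\|]$ with the following property. For every real $\eta\in C_c(G)$, there are real contractions $R_n\in e\mathcal M(1-e)$ such that*
$$\|R_nv\|=c(v),\qquad\sup_{x\in G}|\langle R_nv,\lambda(x)\eta\rangle|\to0.$$

*Proof.* Choose a contraction $A\in e\mathcal M(1-e)$ with $\zeta=Av\ne0$. The algebra $e\mathcal Me$ is a direct sum of type I factors and an algebra without minimal projections. The factors are infinite dimensional by assumption. After multiplying $A$ on the left by the unit $z$ of a suitable summand, we may assume $z\zeta=\zeta\neq 0$.

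For each $n$, this summand contains operators $V_1,\dots,V_n$ with orthogonal ranges such that
$$\sum_iV_i^*V_i=z,\qquad\|V_i\zeta\|^2=\|\zeta\|^2/n.$$
In an infinite type I factor, take $n$ isometries with orthogonal ranges and divide them by $\sqrt n$. In an algebra without minimal projections, a maximal Abelian subalgebra is non-atomic, so $z$ splits into $n$ projections of equal mass for the vector $\zeta$.

For any signs $\epsilon_i=\pm1$, the operator $U=\sum_i\epsilon_iV_i$ is a contraction with $\|U\zeta\|=\|\zeta\|$. Put
$$h_i(x)=\langle V_i\zeta,\lambda(x)\eta\rangle=\int(V_i\zeta)(xy)\,\eta(y)\,dy.$$
Right translations by elements of $\operatorname{supp}\eta$ are uniformly bounded on $L^2(G)$. Hence $\sum_i\|h_i\|_2^2\le C_\eta\|\zeta\|^2$, with $C_\eta$ depending only on $\eta$. Bessel's inequality gives $\sum_i|h_i(x)|^2\le\|\zeta\|^2\|\eta\|^2/n$ for every $x$. For independent uniform signs, it follows that
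$$\mathbb E\int\Big|\sum_i\epsilon_ih_i\Big|^4dx\le3\int\Big(\sum_i|h_i|^2\Big)^2dx\le\frac{3C_\eta\|\zeta\|^4\|\eta\|^2}{n}.$$
We can therefore choose signs so that the resulting operators $U_n$ and functions $H_n(x)=\langle U_n\zeta,\lambda(x)\eta\rangle$ satisfy $\|H_n\|_4\to0$.

We have $|H_n(xy)-H_n(x)|\le\|\zeta\|\,\|\lambda(y)\eta-\eta\|$. Thus $|H_n(x)|\ge2\delta$ forces $|H_n|\ge\delta$ on $xW$, for a neighborhood $W$ of the identity independent of $n$ and $x$. Left invariance of Haar measure now gives $\|H_n\|_\infty\to0$.

The real and imaginary parts of $U_nA$, taken with respect to complex conjugation, are real contractions in $e\mathcal M(1-e)$. They send $v$ to the real and imaginary parts of $U_n\zeta$, one of which has norm at least $\|\zeta\|/2$. Scale the corresponding operator down to obtain $R_n$, with $c(v)=\|\zeta\|/2$. Since $\eta$ is real, $|\langle R_nv,\lambda(x)\eta\rangle|\le|H_n(x)|$. $\square$

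*Proof of Theorem 4.* The implication from right to left holds for every $u$.

By separability, there is a countable $\mathcal V_0\subset\mathcal V$ such that the balls with center $v\in\mathcal V_0$ and radius $c(v)/2$ cover $\mathcal V$. Let $\mathcal C$ be a countable set of real functions in $C_c(G)$ with dense span in $L^2(G)$. For $v\in\mathcal V_0$, $\eta\in\mathcal C$ and $m\in\mathbb N$, let $F(v,\eta,m)$ be the set of $u\in\mathcal U$ for which some real measure $\nu$ satisfies
$$\|\nu\|\le m,\qquad e\theta=0,\qquad\|\theta-v\|\le c(v)/2,\qquad\text{where }\theta=\lambda(u)^*\lambda(\nu)\eta.\tag{6}$$

*These sets contain every exceptional $u$.* Suppose $D_{\phi^u}(\mu)=0$ and $\pi_\phi(\mu)\ne0$. By Lemma 1(i), we may take $\mu$ real. By Eq. (5), $e\lambda(x)^*\lambda(\mu^*)\eta\ne0$ for some $x\in G$ and $\eta\in\mathcal C$. The real vector $\theta=\lambda(u)^*\lambda(\mu^*)\eta$ thus has $e\mathcal M\theta\ne\{0\}$. Eq. (5) also gives $e\theta=0$. Hence $\theta\in\mathcal V$, and Eq. (6) holds with $\nu=\mu^*$ for some $v$ and $m$.

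*Each set is closed.* The coefficients of $\lambda$ belong to $C_0(G)$, so $\nu\mapsto\lambda(\nu)\eta$ is continuous from the weak\* topology to the weak topology. If $u_i\to u$ with witnesses $\nu_i$, pass to a weak\* convergent subsequence of $(\nu_i)$. The vectors $\theta_i$ then converge weakly, and Eq. (6) passes to the limit.

*Each set has empty interior.* Fix $v,\eta,m$ and $u\in\mathcal U$. Put $c=c(v)$ and let $0<\varepsilon\le c/(16\|v\|)$. Take $R_n$ from Lemma 5 and put $\rho_n=R_nv$. For every measure $\sigma$,
$$\sup_x|\langle\lambda(x)\eta,\lambda(\sigma)\rho_n\rangle|\le\|\sigma\|\sup_x|\langle\lambda(x)\eta,\rho_n\rangle|\to0.$$
Since $u$ is a norm limit of measures and $(\rho_n)$ is bounded, we can fix $n$ such that
$$m\sup_x|\langle\lambda(x)\eta,\lambda(u)\rho_n\rangle|<\varepsilon c^2/8.\tag{7}$$

As $R_n\in e\mathcal M(1-e)$, the operator $R_n-R_n^*$ is a real skew-adjoint contraction sending $v$ to $\rho_n$. By Kaplansky's density theorem, it is a strong\* limit of images of contractions in $C^*(G)$. Taking real parts and then skew-adjoint parts, we find a real skew-adjoint $S\in C^*(G)$ with
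$$\|S\|\le1,\qquad\|\lambda(S)v-\rho_n\|\le c/4.$$
Then $u'=u\exp(\varepsilon S)\in\mathcal U$ and $\|u'-u\|\le\varepsilon$.

Suppose that $u'\in F(v,\eta,m)$, with witnesses $\nu$ and $\theta$. We have $\langle\theta,\rho_n\rangle=0$, $\|\theta\|\le2\|v\|$, and
$$\langle\lambda(S)\theta,\rho_n\rangle\ge c^2-c^2/4-c^2/2=c^2/4.$$
Using $\|\exp(\varepsilon S)-1-\varepsilon S\|\le\varepsilon^2$, we obtain
$$\langle\lambda(\nu)\eta,\lambda(u)\rho_n\rangle=\langle\exp(\varepsilon\lambda(S))\theta,\rho_n\rangle\ge\frac{\varepsilon c^2}4-2\varepsilon^2c\|v\|\ge\frac{\varepsilon c^2}8.$$
This contradicts Eq. (7), because $\|\nu\|\le m$. Thus the countably many sets $F(v,\eta,m)$ are closed and nowhere dense, and Baire's theorem completes the proof. $\square$

### 3.3 Completion of the classification

To apply Theorem 4, we need a real measure whose square is zero. The construction adapts Kaplansky's argument that a noncommutative C\*-algebra has nonzero nilpotent elements; for complex group algebras, see [2]. The requirement that the measure be real accounts for the quaternion group.

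**Lemma 6.** *If $G$ is neither Abelian nor of the form $Q_8\times E$ in Theorem 3, there is a nonzero real $w\in M(G)$, carried by a countable set, with $w*w=0$.*

*Proof.* Suppose first that $yxy^{-1}\in\{x,x^{-1}\}$ for all $x,y$. Then every subgroup is normal. By the Dedekind–Baer theorem [13, 5.3.7], the non-Abelian group $G$ is algebraically $Q_8\times E_0\times O$, where $2E_0=\{0\}$ and $O$ is Abelian with all elements of odd order. Conjugating $(\mathbf i,0,o)$ by $\mathbf j$ gives $(-\mathbf i,0,o)$. This must be the inverse of $(\mathbf i,0,o)$, so $O$ is trivial.

The center $Z=\{\pm1\}\times E_0$ is closed and has finite index, so it is open. Take a continuous character of $Z$ that is nontrivial at $-1\in Q_8$. Its values are $\pm1$, so its kernel $E$ is an open complement of $\{\pm1\}$ in $Z$. Then $G=Q_8\times E$ as a topological group, contrary to assumption.

There are therefore $x,y$ with $yxy^{-1}\notin\{x,x^{-1}\}$. The self-adjoint operators $h=\lambda(x)+\lambda(x)^*$ and $h'=\lambda(y)h\lambda(y)^*$ are distinct. We claim that $f(h)g(h')\ne0$ for some real smooth functions with $fg=0$. Otherwise, using functions that are positive exactly on $(-\infty,s)$ and on $(s,\infty)$, we get
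$$1_{(-\infty,s)}(h)\le1_{(-\infty,t)}(h')\qquad(s<t),$$
and likewise with $h,h'$ exchanged. Letting $s\uparrow t$ shows that the spectral projections coincide, so $h=h'$, a contradiction.

The operator $f(h)\lambda(y)g(h)$ is thus nonzero, and its square is zero. The even smooth function $f(2\cos t)$ has real summable Fourier coefficients $a_n$, and $f(h)=\sum_na_n\lambda(x^n)$. The same applies to $g$. Hence this operator is $\lambda(w)$ for a measure of the required kind. $\square$

*Proof of (c)⇒(a) and the last assertion of Theorem 3.* Suppose (a) fails, and take $w$ from Lemma 6. Assume first that $G$ is second countable. Choose a real orthonormal basis $(b_j)$ of $\ker\lambda(w)$, and define $\phi$ by Eq. (4) with $\zeta_j=2^{-j}b_j$. Then $\phi\in C_0(G)$, and $e$ is the projection onto $\ker\lambda(w)$. We have $D_\phi(w)=0$ and $w(G)^2=(w*w)(G)=0$, so $k_\phi$ is not characteristic.

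The range of $\lambda(w)$ lies in its kernel. By polar decomposition, $1-e$ is equivalent in $\mathcal M$ to a subprojection of $e$. For every central projection $z\in\mathcal M$, the algebra $z\mathcal M$ therefore embeds in the $2\times2$ matrices over $ze\mathcal Me$. If $ze\mathcal Me$ is finite dimensional, so is $z\mathcal M$. This forces $z=0$, since otherwise $\lambda$ would have a nonzero finite dimensional subrepresentation. Every direct summand of $e\mathcal Me$ has the form $ze\mathcal Me$, so Theorem 4 applies.

The same argument shows that $ze=0$ implies $z=0$. The closed span of the spaces $\lambda(x)eL^2(G)$ is the range of a central projection dominating $e$, so it is all of $L^2(G)$. By Eq. (5), $\pi_\phi$ is injective on $M(G)$. Theorem 4 now gives a dense set of $u$ for which $D_{\phi^u}$ is positive on every nonzero measure.

In the general case, let $H$ be the subgroup generated by a compact neighborhood of the identity, a countable set carrying $w$, and a sequence with no convergent subsequence. It is open, non-compact, $\sigma$-compact and metrizable, hence second countable. Construct $\phi$ and $u$ on $H$, and transfer them to $G$ through $L^2(H)\subset L^2(G)$ and the natural map $C^*(H)\to C^*(G)$. This extends $\phi$ and $\phi^u$ by zero.

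The measure $w$ still shows that $k_\phi$ is not characteristic. Any $\mu\in M(G)$ is carried by countably many left cosets of $H$, and $D_{\phi^u}(\mu)$ is the sum of the values for its restrictions to these cosets. By shift-invariance, each nonzero restriction contributes a positive term. $\square$

For many groups, Theorem 4 determines exactly which kernels can be made characteristic.

**Corollary 7.** *Let $G$ be non-compact and second countable, and assume that $\lambda$ has no irreducible subrepresentation. For real $\phi$ of the form Eq. (4), the following are equivalent: (i) $k_{\phi^u}$ is characteristic for some $u\in\mathcal U$; (ii) this holds on a dense $G_\delta$ subset of $\mathcal U$; (iii) $\pi_\phi$ is injective on $L^1(G)$.*

*Proof.* A minimal projection in $\mathcal M$ would give a type I factor summand, and hence an irreducible subrepresentation. So Theorem 4 applies to every $e$. Injectivity on the ideal $L^1(G)$ implies injectivity on $M(G)$, which gives (iii)⇒(ii). Clearly (ii) implies (i). Finally, $\ker\pi_\phi\subset N_{\phi^u}$ for every $u$, so Lemma 1 gives (i)⇒(iii). $\square$

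**Example 1. Heisenberg group.** Let $T_h$ $(h\ne0)$ be the Schrödinger representations of $G=\mathbb C\times\mathbb R$ [20]. In Eq. (2), let $\Phi(T_h)$ be the projection onto the Gaussian vector, and take $d\Lambda=\frac12e^{-|h|}dh$. Then
$$\phi(z,t)=\frac12\int e^{\sqrt{-1}ht-|h|(1+|z|^2/4)}\,dh=\frac{1+|z|^2/4}{(1+|z|^2/4)^2+t^2}.$$
Since $\Lambda$ is equivalent to the Plancherel measure, $\phi$ has the form Eq. (4) and $\pi_\phi$ is injective on $L^1(G)$. The non-compact center acts by scalars in every irreducible representation, so none is contained in $\lambda$. Thus $k_{\phi^u}$ is characteristic for generic $u$, although its Fourier transform has rank one on each of the infinite dimensional spaces of the $T_h$.

## 4 Characteristic kernels on groups of polynomial growth

### 4.1 Functional calculus

A group has *polynomial growth* if, for each compact $K\subset G$, the Haar measure of $K^n$ is bounded by a polynomial in $n$. Examples are LCA groups, compact groups, nilpotent groups and the rigid motion groups $SE(n)$. Such groups are unimodular and amenable, so we identify $C^*(G)$ with its image under $\lambda$. We use two known results.

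**Theorem 8** ([6] for (i), [4] for (ii)). *Let $G$ have polynomial growth.*

*(i) If $f=f^*\in C_c(G)$ and $\chi$ is smooth with $\chi(0)=0$, then the element $\chi(f)\in C^*(G)$ belongs to $L^1(G)$.*

*(ii) For every closed two-sided ideal $J\subset C^*(G)$, the set $J\cap L^1(G)$ is dense in $J$.*

By (ii), the last condition of Corollary 7 says, for these groups, that $\pi_\phi$ has support $\widehat G$.

### 4.2 Necessary and sufficient conditions

Corollary 7 describes when *some* frame gives a characteristic kernel. The Fourier criterion describes when *every* frame does. It is therefore the weakest frame-invariant sufficient condition on these groups.

**Theorem 9.** *Let $G$ have polynomial growth. For any $\phi$, the following are equivalent: (i) $1+\operatorname{Re}\phi$ is nondegenerate; (ii) $k_{\phi^u}$ is characteristic for every $u\in\mathcal U$; (iii) this holds for all $u$ in some neighborhood of $1$.*

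*Proof.* Proposition 2 and Eq. (3) give (i)⇒(ii), and (ii)⇒(iii) is trivial. Suppose $N=N_{1+\operatorname{Re}\phi}\ne\{0\}$. By Lemma 1 and Eq. (3), it suffices to find $u\in\mathcal U$ arbitrarily near $1$ and a nonzero $g\in L^1(G)$ with $gu\in N$.

As in Section 3.1, $N$ contains a real positive $b$, which we normalize to have norm one. Put $F(t)=\min(2\max(t,0),1)$. Choose smooth functions $\chi,\chi_0:\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[3/4,\infty)$;
- $\chi_0=0$ on $(-\infty,3/4]$ and $\chi_0=1$ on $[7/8,\infty)$.

Let $f\in C_c(G)$ be real, self-adjoint and close to $b$. Below, $o(1)$ refers to the norm as $f\to b$. Put $\kappa=\chi(f)$ and $g=\chi_0(f)$. Then $g\kappa=g$, and $g\in L^1(G)$ by Theorem 8(i). Also $g\neq0$, since $f$ has spectrum near $1$.

Let $r=1-F(f)+F(b)=1+o(1)$. Since $\kappa F(f)=\kappa$ and $F(b)\in N$, we have $y:=\kappa r=\kappa F(b)\in N$. We correct $y$ by polar decomposition, in the manner of [11, Lemma 2.2]. Write $y=sV$ with $s=(yy^*)^{1/2}$ and $V$ a partial isometry satisfying $sVV^*=s$. For $f$ close to $b$ we have $s^2=\kappa r^2\kappa\ge\kappa^2/4$, so $\kappa=Cs$ for a bounded operator $C$. Consequently,
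$$y_1:=\kappa V=\lim_{\delta\downarrow0}Cs^2(s+\delta)^{-1}V=\lim_{\delta\downarrow0}\kappa(s+\delta)^{-1}y$$
in norm. Thus $y_1$ is a real element of $N$, and $y_1y_1^*=\kappa^2$. From $s^2=\kappa^2+o(1)$ we get $s=\kappa+o(1)$, and hence $y_1=y+o(1)=\kappa+o(1)$.

Now put
$$z=y_1+(1-\kappa)(1-y_1^*y_1)=1-\kappa^2+\kappa^3+o(1).$$
This converges to the positive invertible element $1-\chi(b)^2+\chi(b)^3$. Therefore $u=(zz^*)^{-1/2}z$ belongs to $\mathcal U$ and tends to $1$. We have $gz=gy_1$, and
$$gzz^*=gy_1y_1^*+g(1-y_1y_1^*)y_1(1-\kappa)=g.$$
It follows that $g(zz^*)^{-1/2}=g$, so $gu=gy_1\in N$. $\square$

For integrable kernels, no change of frame is needed if the irreducible representations are all finite dimensional. Groups with this property are called *Moore groups*. They include the crystallographic groups and the products of an LCA group with a compact group. Moore groups have polynomial growth, and their algebras $L^1(G)$ are symmetric [12, Chapter 12]. We use symmetry in the following form: an element of $\mathcal L=\mathbb C1+L^1(G)$ that is invertible in $\mathbb C1+C^*(G)$ is invertible in $\mathcal L$.

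**Theorem 10.** *Let $G$ be a non-compact Moore group, and let $\phi$ be real and integrable. The following are equivalent: (i) $k_\phi$ is characteristic; (ii) $\phi$ is nondegenerate; (iii) the matrix $T(\phi)$ is invertible for a dense set of $T\in\widehat G$.*

*Proof.* For $a\in C^*(G)$, the function $\lambda(a)\phi$ equals $y\mapsto\langle\pi_\phi(a)\xi,\pi_\phi(y)\xi\rangle$ almost everywhere. This is direct for $a\in L^1(G)$, using $\phi(x^{-1})=\phi(x)$, and extends by continuity since $\phi\in L^2(G)$. As $\xi$ is cyclic and $\lambda(a)$ commutes with right convolutions, we obtain
$$N_\phi=\{a\in C^*(G)\mid a\phi=0\}.$$
Under (iii), each $a\in N_\phi$ has $T(a)=0$ on a dense set. The set $\{T\mid T(a)\ne0\}$ is open, so $a=0$. This proves (iii)⇒(ii), and Lemma 1 gives (ii)⇒(i).

Suppose (iii) fails, so that $T(\phi)$ is singular on a nonempty open set $O$. The element $\phi\in C^*(G)$ is positive. For $\delta>0$, choose a continuous $F_\delta\ge0$ that is positive exactly on $(0,\delta)$, and consider the closed set
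$$C_\delta=\{T\in\widehat G\mid T(F_\delta(\phi))=0\}.$$
Each $T(\phi)$ is a finite matrix, so the sets $C_{1/j}$ cover $\widehat G$. Since $\widehat G$ is a Baire space [7, 3.4.13], some $O\cap C_\delta$ contains a nonempty open set $W$.

Let $J$ be the ideal of elements of $C^*(G)$ vanishing on $C_\delta$, and put $I=J\cap L^1(G)$. By functional calculus, $\phi-\delta/2+\sqrt{-1}F_\delta(\phi)$ is invertible. Theorem 8(ii) lets us replace $F_\delta(\phi)\in J$ by a nearby element of $I$ while keeping invertibility. By symmetry, $\phi-\delta/2$ is then invertible in $\mathcal L/I$. Symmetry also shows that the spectrum of $\phi$ in $\mathcal L$ lies in $[0,\infty)$. We can therefore form
$$\frac1{2\pi\sqrt{-1}}\oint_{|t|=\delta/2}(t-\phi)^{-1}dt$$
in $\mathcal L/I$, and lift it to $p\in\mathcal L$. For $T\in W$, the matrix $T(p)$ is the nonzero projection onto $\ker T(\phi)$.

By Theorem 8(ii), there is a nonzero $g\in L^1(G)$ with $T(g)=0$ for $T\notin W$. Choose $T_0\in W$ with $T_0(g)\ne0$. Irreducibility gives $x\in G$ with $T_0(g)T_0(x)T_0(p)\ne0$. Then $a=g*\delta_x*p$ is a nonzero element of $L^1(G)$, and $T(a\phi)=0$ for every $T$. By Lemma 1, $k_\phi$ is not characteristic. $\square$

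By Theorem 3, integrability cannot be dropped from (i)⇔(ii) on any metrizable non-compact Moore group other than the Abelian groups and the groups $Q_8\times E$.

**Example 2. Isometries of the line.** On $G=\mathbb R\rtimes\{\pm1\}$, write $\phi(t,1)=\alpha(t)$ and $\phi(t,-1)=\beta(t)$, with $\alpha,\beta$ real, continuous and integrable, and $\alpha$ even. The two-dimensional representations $T_\omega$ $(\omega>0)$ form a dense open subset of $\widehat G$, and
$$T_\omega(\phi)=\begin{pmatrix}\hat\alpha(\omega)&\hat\beta(\omega)\\ \overline{\hat\beta(\omega)}&\hat\alpha(\omega)\end{pmatrix}.$$
Positive definiteness amounts to $|\hat\beta|\le\hat\alpha$. The kernel is characteristic exactly when this inequality is strict on a dense set. With $\hat\alpha=e^{-\omega^2}$, the choice $\hat\beta=e^{-\omega^2}\cos\omega$ gives a characteristic kernel, while $\hat\beta=e^{-\omega^2+\sqrt{-1}\omega}$ does not.

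## 5 Conclusions

The Fourier criterion is sufficient on every locally compact group. Among metrizable groups, it characterizes all continuous shift-invariant characteristic kernels precisely on the Abelian groups, the compact groups and the groups $Q_8\times E$. On the other groups, the property depends on the frame in which the Fourier transform is expressed, so any complete criterion must use more than spectral data.

Exact spectral conditions are still available for being characteristic in every frame on groups of polynomial growth, and for integrable kernels on Moore groups. We have not determined the full class of groups on which the criterion is necessary for integrable kernels, nor whether Theorem 9 holds without a growth assumption.
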